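# BETWEEN COOPERATION AND WINNER-TAKES-ALL: FINITE TEMPERATURE IDENTIFIES GENERIC RELU SLOT GENERATORS WITHOUT A BOTTLENECK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Object-centric models combine their slots through a softmax, but identifiability guarantees based on pooling concern its two limits, the sum and the maximum. They also give the learner the true number of slots and the true latent dimension. We prove that a finite temperature makes both unnecessary when the slot maps are ReLU networks or other semialgebraic functions. Suppose a softmax-mask decoder generates the data from at least three layers, and its gradients satisfy explicit general-position conditions. Then every generator of the same type that has a latent density and exactly matches the data distribution recovers, almost surely, each object's slot, mask and hidden content. Its slots may be of any number and width. One more feature than true latent dimensions suffices, and this is optimal. The statement is false at both temperature limits. Under one further general-position condition, slots and masks remain locally identifiable when an unknown injective ReLU network mixes the pooled features. We also treat generic log-sum-exp decoders. The proofs use the Ax–Schanuel theorem to recover the logits of a generator from its data manifold.

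## 1 INTRODUCTION

Unsupervised disentanglement is impossible without an inductive bias (Hyvärinen & Pajunen, 1999). A standard bias in object-centric learning is to decode each slot into an image and a score, and to blend the images with a softmax over the scores (Locatello et al., 2020). Lachapelle et al. (2023) prove that additive decoders are identifiable and note that the softmax normalisation lies outside their theory. Anonymous (2026), the starting point of this paper, proves identifiability when the softmax is hardened to a maximum. That work also exhibits non-identifiable log-sum-exp (LSE) decoders at every finite temperature, and it names softmax architectures such as transformers as the eventual goal.

These results suggest that a finite temperature only approximates an identifiable limit. For generic ReLU slot networks, we show that it identifies more than either limit does. A sum or maximum of ReLU networks is again a ReLU network, so at either limit one wide slot can render the whole scene. At a finite temperature the data contain exponentials, which the slot networks cannot compute exactly. The learner must produce them in its pooling layer, and this determines the slots.

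The difficulty is that the latents are unobserved. An unknown change of latent coordinates may itself contain exponentials and logarithms, as it does in the LSE counterexample of Anonymous (2026). We show that a single spare feature generically rules this out.

**The Mechanism.** Let $p_{i,l}$ and $g_{i,l}$ be the mask and content of slot $i$ at feature $l$. Shifting the logits by constants $\lambda_{i,l}$ moves the output in the direction

$$D_\lambda f_l=\sum_i\lambda_{i,l}\,p_{i,l}\,(g_{i,l}-f_l).\tag{1}$$

Suppose a true logit difference is not a rational combination of learned logits plus a constant. We prove that some nontrivial shift is then tangent to the data manifold. Tangency makes a determinant vanish. One coefficient of that determinant contains the Jacobian of a winner-takes-all decoder, and general position makes it nonzero.

**Contributions.** The results assume an exact fit, and the slot results also assume semialgebraic slot maps and the conditions of Section 3.

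*Identifiability without a bottleneck.* Softmax-mask and LSE generators identify their objects at every finite temperature, for any number and width of learned slots (Theorems 4 and 8).

*Identifiability without pixel alignment.* One softmax layer identifies its slots through an unknown injective ReLU network, even if the learner also has a joint semialgebraic path from all slots to the output (Theorem 7).

*A principle for any depth.* In networks built from semialgebraic and exponential gates, the data manifold determines the logits whose shifts the latents cannot absorb, up to rational combinations and constants (Theorem 10).

## 2 BACKGROUND & LITERATURE REVIEW

The true model has $k$ objects with latents $z_i\in\mathbb R^{n_i}$, where $n_i\ge1$. Put $K=\sum_i n_i$ and $n=\max_i n_i$. The vector $z$ has a Lebesgue density on an open set $\mathcal Z\subseteq\mathbb R^K$, and its blocks may be dependent. There may also be a constant *background*, with index $0$ and $n_0=0$. The set of *layers* is $I=[k]$ or $I=\{0\}\cup[k]$. Throughout, $|I|\ge3$.

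**Definition 1 (Decoders).** Each layer has a *score* $s_{i,l}(z_i)$ and a *content* $g_{i,l}(z_i)$ at every feature $l\in[d]$. For $0<\tau<\infty$, its *mask* is $p_{i,l}=e^{\tau s_{i,l}}/\sum_{j\in I}e^{\tau s_{j,l}}$.

(i) The softmax-mask decoder is $f_l=\sum_{i\in I}p_{i,l}\,g_{i,l}$.

(ii) The LSE decoder has $s=g$ and $f_l=\tau^{-1}\log\sum_{i\in I}e^{\tau g_{i,l}}$. Any normalising constant is absorbed into the contents.

Hats mark the learned model. It has $\hat k$ slots $y_m\in\mathbb R^{\hat n_m}$ of total dimension $\hat K$, with $\hat k\ge1$ and $\hat n_m\ge0$ arbitrary. It uses the same $\tau$, which is no restriction in case (i).

**Definition 2 (Fit).** A learned map $\hat F$ *fits* a true map $F$ in either of two settings.

(a) *Generator of any size.* The vector $y$ has a Lebesgue density on $\mathbb R^{\hat K}$, and $\hat F(y)$ has the law of $F(z)$.

(b) *Autoencoder of the true total size.* We have $\hat K=K$ and $y=h(z)$, where $h$ is any map with $\hat F\circ h=F$. It need not be continuous.

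"Almost surely" refers to $y$ in (a) and to $z$ in (b).

**Definition 3 (Disentanglement).** A *local mixing map* from $y^0$ to $z^0$ is an analytic submersion $v$ on a ball around $y^0$, with $v(y^0)=z^0$ and $\hat F=F\circ v$. The learned model is *disentangled* if the following holds almost surely. The point $\hat F(y)$ lies in $F(\mathcal Z)$, and for each of its preimages $z^0$ there are a local mixing map $v$ from $y$ to $z^0$ and an injection $\pi:[k]\to[\hat k]$ such that each $v_i$ depends only on slot $\pi(i)$.

Neither decoder needs to be injective, and $\pi$ may depend on the point. Corollary 5 gives conditions for a single global $\pi$.

### 2.1 Literature Review

**Structure on the decoder.** Lachapelle et al. (2023) require linearly independent first and second derivatives. This needs $d\ge K+\sum_i n_i(n_i+1)/2$ and excludes additive ReLU decoders. Brady et al. (2023; 2024) and Matthes et al. (2025) restrict the supports or orders of interactions between slots. Anonymous (2026) treats max-mask decoders with continuous learned contents. All of these match the learned latent dimension to the true one.

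**Structure on the latent distribution.** Kivva et al. (2022) and Kori et al. (2024) use Gaussian mixture priors to identify latents up to affine maps. We require only a density.

**Networks with observed inputs.** Fefferman (1994) recovers networks from the complex singularities of their input–output maps. Closest to our algebra, Konda (2026) studies transformer identifiability by factoring Laurent polynomials in exponentials of scores, a device we also use in Appendix E. Marcotte & Bruna (2026) apply the Ax–Schanuel theorem to interpolation by self-attention. In these works the input is given. Theorem 10 is the step that handles an unobserved input.

## 3 SOFTMAX MASKS, HIDDEN ATTENTION, AND LOG-SUM-EXP

### 3.1 Identifiability of Softmax-Mask Decoders

**Assumption A1 (Semialgebraic slot maps).** All true and learned scores and contents are semialgebraic.

The remaining assumptions concern only the true model. They must hold at Lebesgue-almost every $z\in\mathcal Z$, and the feature sets in them may depend on $z$.

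**Assumption A2 (Active features).** $\nabla s_{i,l}\ne0$ and $\nabla g_{i,l}\ne0$ for all $i\in[k]$ and $l\in[d]$.

**Assumption A3 (General position).** There is a set $T$ of $K+1$ features such that, for each $i\in[k]$:

- any $n_i$ of the vectors $\nabla g_{i,l}$, $l\in T$, are linearly independent;
- $\sum_{l\in T}c_l\nabla s_{i,l}\ne0$ for every nonzero $c\in\{-2,\dots,2\}^T$.

**Assumption A4 (Masks see the latents).** The gradients in $z$ of the differences $s_{i,l}-s_{j,l}$, for $i,j\in I$ and $l\in T$, span $\mathbb R^K$.

**Notes on assumptions.** A1 allows networks of any depth built from ReLUs, convolutions, products and layer normalisation. A2 to A4 are open conditions on first derivatives. Proposition 11 shows that they hold for generic output weights.

**Theorem 4 (Slots, masks and hidden contents are identified).** *Let $f$ and $\hat f$ be softmax-mask decoders, assume A1–A4, and let $\hat f$ fit $f$. Then the learned model is disentangled. With $z^0$ and $\pi$ as in Definition 3, almost surely:*

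1. *$\hat p_{\pi(i),l}(y)=p_{i,l}(z^0)$ and $\hat g_{\pi(i),l}(y_{\pi(i)})=g_{i,l}(z_i^0)$ for all $i\in[k]$ and $l\in[d]$.*
2. *All other learned slots have locally constant scores and contents, and together they reproduce the background. If there is no background, then $\hat k=k$.*

The proof is in Appendix E. It first shows that the local mixing map is algebraic. Unique factorisation then matches the softmax denominators term by term. Finally, general position makes the matching the same for every feature. Part (1) includes features at which an object is almost entirely occluded.

**Corollary 5 (Global disentanglement).** *In Theorem 4, suppose each map $g_i=(g_{i,l})_l$ is injective. Then $z_i^0=g_i^{-1}(\hat g_{\pi(i)}(y_{\pi(i)}))$ almost surely. If also the images of the $g_i$ are disjoint and, in setting (a), the learned slots are independent, then $\pi$ is almost surely constant.*

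**Corollary 6 (Consistency).** *Assume A1–A4. Fix a density for $y$ and a ReLU architecture for the learned slot maps, with weights in a compact set. Along any sequence of weights for which the law of $\hat f(y)$ converges weakly to that of $f(z)$, there are couplings of $y$ and $z$ under which*

$$\|\hat f-f\|+\min_\pi\max_{i\in[k],\,l}\big(|\hat p_{\pi(i),l}-p_{i,l}|+|\hat g_{\pi(i),l}-g_{i,l}|\big)\to0\quad\text{in probability.}$$

Both corollaries are proved in Appendix F.

### 3.2 Identifiability of a Hidden Attention Layer

A softmax-mask decoder is a cross-attention layer with fixed queries. Each feature is one value channel of one head at one query. We now hide this layer behind another network.

**Assumption A5 (Pairs in general position).** There is a set $T'$ of $8n$ features such that, for all distinct $i,j\in I$, any $n_i+n_j$ of the vectors $(\nabla s_{i,l},\nabla s_{j,l})$, $l\in T'$, are linearly independent.

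**Theorem 7 (Slots are identified through an unknown ReLU network).** *Let $f$ and $\hat f$ be softmax-mask decoders, possibly with different numbers of features, and assume A1–A5. Put*

$$F(z)=\Phi(f(z)),\qquad \hat F(y)=\Psi(r(y),\hat f(y)),$$

*where $\Phi$ is an injective ReLU network, $\Psi$ is any ReLU network, and $r$ is any semialgebraic map of all learned slots. If $\hat F$ fits $F$, the learned model is disentangled. Moreover, almost surely each true feature $l$ has a learned feature $l'$ with $\hat p_{\pi(i),l'}(y)=p_{i,l}(z^0)$ for all $i\in[k]$.*

The proof is in Appendix E. The read-out is locally affine, so it cannot create a denominator that the attention layer lacks.

### 3.3 Identifiability of LSE Decoders

**Assumption A6 (No rational direction).** For each $i\in[k]$, the Jacobian of $(g_{i,l})_{l\in T}$ has no nonzero rational vector in its column space.

**Theorem 8 (LSE decoders are identified).** *Let $f$ and $\hat f$ be LSE decoders, assume A1–A3 and A6, and let $\hat f$ fit $f$. Then the conclusions of Theorem 4 hold.*

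For scalar slots, A6 asks that two of the slopes have an irrational ratio. In the counterexample of Anonymous (2026, Proposition 10) all slopes are equal, which violates both A3 and A6.

### 3.4 Networks of Any Depth

A *Nash function* is an analytic function that is algebraic over the polynomials.

**Definition 9 (Networks and absorbed shifts).** A *network* is a finite composition of semialgebraic gates and exponential gates. The inputs $u_1,\dots,u_J$ of its exponential gates are its *logits*. A point is *regular* if, near it, the input of each semialgebraic gate stays in one of the pieces given by SR1 (Appendix A). Near such a point we replace these gates by their Nash representatives.

For $\lambda\in\mathbb R^J$, let $D_\lambda F$ be the derivative of the output at $t=0$ when $t\lambda_j$ is added to the input of exponential gate $j$. The shift $\lambda$ is *absorbed* at $z^0$ if every neighbourhood of $z^0$ contains a nonempty open set on which $D_\lambda F$ lies in the column space of the Jacobian $\partial F$.

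Softmax transformers with ReLU, sigmoid or SiLU activations are networks in this sense.

**Theorem 10 (Unabsorbed logits appear in every learned network).** *Let $F$ and $\hat F$ be networks, and let $v$ be a local mixing map between regular points $y^0$ and $z^0$. Let $u_1,\dots,u_J$ be the logits of $F$. Suppose $q\in\mathbb Q^J$ is orthogonal to every rational shift absorbed at $z^0$. Then, near $y^0$, the function $\sum_jq_j\,u_j\circ v$ is a constant plus a rational linear combination of the logits of $\hat F$.*

The proof is in Appendix C. The learned network needs no slot structure. If it fits a softmax-mask decoder satisfying A1–A3, then by Lemmas 13 and 15 its logits locally encode all true score differences on $T$ linearly.

### 3.5 Genericity and Limits

**Proposition 11 (Generic weights satisfy the assumptions).** *Let $s_{i,l}$ and $g_{i,l}$ be affine read-outs of an injective ReLU network $\phi_i(z_i)$, with separate weights for each feature, and let $d\ge K+1$. Then A2–A4 and A6 hold for almost all read-out weights, as does A5 if $d\ge8n$. This remains true under the constraint $s=g$. If all objects share their network and weights, it remains true for A2, A3 and A6, and for A4 when there is a background.*

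**Proposition 12 (Where identifiability ends).** *Let the true slot maps be semialgebraic. A decoder with a single slot fits $f$ in each of the following cases.*

1. *The true pooling is replaced by its limit at $\tau=0$ or $\tau=\infty$.*
2. *$d\le K$, and $\partial f$ has rank $d$ almost everywhere.*
3. *The learned slot maps may also use exponentials and logarithms.*

Both propositions are proved in Appendix F.

## 4 CONCLUSION

For semialgebraic slot maps in general position, a finite temperature determines the objects, their masks and their occluded contents without any limit on the generator's size. Neither the sum nor the maximum does so. Under A5, identification of slots and masks also survives an unknown injective ReLU network after the pooling.

The results concern exact fits to data generated at a finite temperature. Corollary 6 gives no rate and needs a fixed architecture, since growing ReLU networks can approximate exponentials. A4 excludes latents that affect no mask. We do not cover autoencoders with $\hat K>K$, slot recovery in learners with several attention layers, or optimisation.

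## REFERENCES

Anonymous. From cooperation to winner-takes-all: Identifiable slot disentanglement under max-pooling via annealed log-sum-exp. Submission to ICLR 2027, 2026.

J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93:252–268, 1971.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

J. Brady et al. Provably learning object-centric representations. arXiv:2305.14229, 2023.

J. Brady et al. Interaction asymmetry: A general principle for learning composable abstractions. arXiv:2411.07784, 2024.

C. Fefferman. Reconstructing a neural net from its output. *Revista Matemática Iberoamericana*, 10:507–555, 1994.

A. Hyvärinen and P. Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks*, 12:429–439, 1999.

J. Kirby. Exponential algebraicity in exponential fields. *Bulletin of the London Mathematical Society*, 42:879–890, 2010.

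B. Kivva et al. Identifiability of deep generative models without auxiliary information. *NeurIPS*, 2022.

P. V. Konda. Identifiability of LLaMA-style decoders. arXiv:2612.02679, 2026.

A. Kori et al. Identifiable object-centric representation learning via probabilistic slot attention. *NeurIPS*, 2024.

S. Lachapelle et al. Additive decoders for latent variables identification and Cartesian-product extrapolation. *NeurIPS*, 2023.

F. Locatello et al. Object-centric learning with slot attention. *NeurIPS*, 2020.

S. Marcotte and J. Bruna. Universal interpolation for deep residual self-attention networks. arXiv:2610.01981, 2026.

S. Matthes, Z. Han, and H. Shen. Mechanistic independence: A principle for identifiable disentangled representations. arXiv:2509.22196, 2025.

## APPENDICES

## A Standard Results

**SR1 (pieces).** The domain of a semialgebraic map has a finite semialgebraic partition such that, on each piece, the map is locally the restriction of a Nash map (Bochnak et al., 1998, Chapters 8–9). For a ReLU network we use its convex activation regions, on which it is affine.

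**SR2 (Artin–Mazur).** Locally, a Nash function of $a$ is a coordinate of an analytic solution $w(a)$ of a square polynomial system $Q(a,w)=0$ with $\partial_wQ$ invertible (Bochnak et al., 1998, Chapter 8).

**SR3 (Ax, 1971, Theorem 3).** Let $\Delta$ be a set of derivations of a field of characteristic zero, with common field of constants $C$. Suppose $t_j\neq0$ and $\delta t_j=t_j\,\delta u_j$ for all $\delta\in\Delta$ and $j\in[J]$. If the $u_j$ are $\mathbb Q$-linearly independent modulo $C$, then

$$\operatorname{trdeg}_C C(u,t)\ge J+\operatorname{rank}(\delta u_j)_{\delta,j}.$$

**SR4 (derivations).** Let $\mathbb R\subseteq E\subseteq\mathbb F$ be fields, with $E$ of finite transcendence degree $b$. The $\mathbb R$-derivations $E\to\mathbb F$ form an $\mathbb F$-space of dimension $b$, and each extends to $\mathbb F$. A derivation that vanishes on a subfield vanishes on all elements algebraic over it.

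**SR5 (Laurent polynomials).** A Laurent polynomial ring over a field has unique factorisation, and its units are the single terms. The Newton polytope, meaning the convex hull of the exponents, of a product is the Minkowski sum of those of the factors.

## B From a Fit to a Local Mixing Map

**Lemma 13 (Local mixing maps exist).** *Let $F$ and $\hat F$ be networks, let $\partial F$ have rank $K$ almost everywhere, and let $\hat F$ fit $F$. Almost surely, $y$ is regular and $\hat F(y)\in F(\mathcal Z)$. Moreover, every preimage $z^0$ of $\hat F(y)$ is regular and has a local mixing map from $y$.*

*Proof. Step 1, regular points.* An analytic function on a ball is identically zero or nonzero almost everywhere. So finitely many polynomials in an analytic map have locally constant signs outside a closed null set. By induction over the gates, the regular points form an open set of full measure.

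On the set of inputs that select given pieces at all gates, a network is locally the restriction of an analytic map. So a network on $\mathbb R^K$ sends Lebesgue-null sets to sets that are null for the Hausdorff measure $\mathcal H^K$.

*Step 2, the data manifold.* Let $\mathcal Z'$ be the set of regular points where $\partial F$ has rank $K$. Cover it by countably many balls $N_\alpha\subseteq\mathcal Z'$ on which $F$ is an analytic embedding, and put $M_\alpha=F(N_\alpha)$. Since $z$ has a density, the law of $F(z)$ vanishes on $\mathcal H^K$-null sets.

*Step 3, exceptional sets.* Let $Y_0\subseteq\mathbb R^{\hat K}$ consist of the irregular points, the points where the rank of $\partial\hat F$ is not locally constant, and the points of each $\hat F^{-1}(M_\alpha)$ that are not density points of that set. Then $Y_0$ is Lebesgue-null.

Let $X_0$ be the union of $F(\mathcal Z\setminus\mathcal Z')$ and the image under $\hat F$ of the points outside $Y_0$ of rank below $K$. By Step 1 and the constant rank theorem, $X_0$ is $\mathcal H^K$-null. So $\hat F(y)\in F(\mathcal Z)\setminus X_0$ almost surely. Also $y\notin Y_0$ almost surely. In setting (a) this holds because $y$ has a density, and in (b) because $\hat F(Y_0)$ is $\mathcal H^K$-null.

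*Step 4, the map.* For such a $y$, each preimage $z^0$ lies in some $N_\alpha$. The local analytic equations of $M_\alpha$, composed with $\hat F$, vanish on a set of positive measure near $y$. They therefore vanish on a ball around $y$. On this ball put $v=(F|_{N_\alpha})^{-1}\circ\hat F$. It is analytic, and it has rank $K$ near $y$ because $\hat F(y)\notin X_0$. □

## C Proof of Theorem 10

Let $U$ be a ball with coordinates $y$. Let $\mathbb F$ be the fraction field of the analytic functions on $U$, and $\mathbb A\subseteq\mathbb F$ the subfield of elements algebraic over $\mathbb R(y)$. The next lemma is a known form of Ax's theorem (compare Kirby, 2010), which we derive for completeness.

**Lemma 14 (Derivations that shift exponents).** *Let $W$ be a finite set of analytic functions on $U$.*

1. *Let $\ell:\operatorname{span}_{\mathbb Q}W+\mathbb R\to\mathbb Q$ be $\mathbb Q$-linear and zero on $\mathbb R$. There is an $\mathbb R$-derivation $\delta$ of $\mathbb F$ with $\delta e^w=e^w(\delta w+\ell(w))$ for all $w\in W$.*
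2. *If $W\subseteq\mathbb A$ and its elements are distinct modulo constants, then the $e^w$, $w\in W$, are linearly independent over $\mathbb A$.*

*Proof. Part (1).* Choose $u_1,\dots,u_J\in W$ forming a $\mathbb Q$-basis of the span modulo constants. Let $E=\mathbb R(u,e^u)$ have transcendence degree $b$. On the $b$-dimensional space of derivations $E\to\mathbb F$, consider the linear map

$$\omega(\delta)=(e^{-u_j}\delta e^{u_j}-\delta u_j)_j\in\mathbb F^J.$$

Let $\kappa=\dim\ker\omega$. Let $\Delta$ consist of the partial derivatives on $U$ and extensions to $\mathbb F$ of a basis of $\ker\omega$. Its field of constants is $\mathbb R$. An element of $\ker\omega$ is determined by its values on the $u_j$, so $(\delta u_j)_{\delta\in\Delta,j}$ has rank at least $\kappa$. SR3 gives $b\ge J+\kappa$, so $\omega$ is onto.

Choose $\delta$ with $\omega(\delta)=(\ell(u_j))_j$ and extend it to $\mathbb F$. For $w\in W$, a positive power of $e^w$ is a constant times a Laurent monomial in the $e^{u_j}$. Taking logarithmic derivatives gives the claim.

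*Part (2).* Replace $\delta$ by $\delta-\sum_a\delta(y_a)\partial_a$, summing over the scalar coordinates. The formula in (1) still holds, and the new derivation vanishes on $\mathbb A$. It is thus $\mathbb A$-linear, and $e^w$ is an eigenvector with eigenvalue $\ell(w)$. Choose $\ell$ to take distinct values on $W$. □

*Proof of Theorem 10. Step 1, the chain rule.* Shrink the ball $U$ around $y^0$ so that SR2 applies to every Nash gate of $\hat F$ and of $F\circ v$. Applying an $\mathbb R$-derivation $\delta$ to $Q(a,w(a))=0$ gives

$$\delta w=-(\partial_wQ)^{-1}\partial_aQ\,\delta a=\partial w\,\delta a.$$

So $\delta$ obeys the ordinary chain rule at these gates.

*Step 2, a separating functional.* Suppose the conclusion fails. Then some $\mathbb Q$-linear functional $\ell$ vanishes on the constants and all learned logits, and equals $1$ on $\sum_jq_j\,u_j\circ v$. Put $\lambda_j=\ell(u_j\circ v)$, so that $q\cdot\lambda=1$. Take $\delta$ from Lemma 14, with $W$ the set of all learned logits and all $u_j\circ v$.

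*Step 3, two computations.* By induction over the gates of each network,

$$\delta(F\circ v)=(\partial F\circ v)\,\delta v+(D_\lambda F)\circ v,\qquad \delta\hat F=\partial\hat F\,\delta y.$$

Since $\hat F=F\circ v$, it follows that

$$(D_\lambda F)\circ v=(\partial F\circ v)(\partial v\,\delta y-\delta v).$$

The last vector has entries in $\mathbb F$, so it is defined on a dense open subset of $U$. The map $v$ is open, so $\lambda$ is absorbed at $z^0$. This contradicts $q\cdot\lambda=1$. □

## D One Spare Feature Prevents Absorption

From now on we absorb $\tau$ into the scores and write

$$E_{i,l}=e^{s_{i,l}},\qquad Z_l=\sum_{i\in I}E_{i,l},\qquad P_l=\sum_{i\in I}g_{i,l}E_{i,l}.$$

The softmax-mask decoder is the network $(P_l/Z_l)_l$. For LSE we use the network $(Z_l)_l=e^{\tau f}$, which preserves the fit. The background terms are constants, so we set $\lambda_{0,l}=0$.

**Lemma 15 (Absorbed shifts are trivial).** *Let the true slot maps be Nash on a ball $N$ around $z^0$. Let A2 and A3 hold at some $z^*\in N$, with feature set $T$. Then both networks have Jacobian rank $K$ almost everywhere on $N$. For every $\lambda$ absorbed at $z^0$ and every $l\in T$:*

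1. *In the softmax case, $\lambda_{i,l}=\lambda_{j,l}$ for all $i,j\in I$.*
2. *In the LSE case, if $\lambda$ is rational and A6 holds at $z^*$, then $\lambda_{i,l}=0$ for all $i$.*

*Proof.* Let $H_\lambda$ be the determinant of the rows $T$ of $[\partial F\mid D_\lambda F]$. It is analytic on $N$, so it vanishes identically if $\lambda$ is absorbed. Define row vectors of length $K+1$ by

$$\gamma_{i,l}=(dg_{i,l},0),\qquad \eta_{i,l}=(ds_{i,l},\lambda_{i,l}).$$

*Step 1, expansion.* In the softmax case, row $l$ multiplied by $Z_l^2$ is, omitting the index $l$,

$$\sum_iE_i^2\gamma_i+\sum_{i<j}E_iE_j\big[\gamma_i+\gamma_j+(g_i-g_j)(\eta_i-\eta_j)\big].\tag{2}$$

Expand the determinant by choosing one term of (2) in each row. Each choice contributes a Nash function times $\exp\sum_{i,l}c_{i,l}s_{i,l}$, where $c_{i,l}\in\{0,1,2\}$. The entries $c_{i,l}$ with $i\ge1$ determine the choice. By A3, the exponents of different choices have different gradients at $z^*$. By Lemma 14(2), $H_\lambda\equiv0$ therefore forces every one of these Nash coefficients to vanish identically.

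*Step 2, a hard assignment.* Suppose $\lambda_{i,l}\ne\lambda_{j,l}$ for some $l\in T$. In that row choose the term $E_iE_j$. Assign $n_a$ of the other $K$ rows to each object $a$, and choose $E_a^2$ in them. The coefficient is

$$\pm(g_{i,l}-g_{j,l})(\lambda_{i,l}-\lambda_{j,l})\prod_{a\in[k]}\det G_a,$$

where $G_a$ holds the content gradients of object $a$ on its assigned rows. Each $\det G_a$ is nonzero at $z^*$ by A3, and $g_{i,l}-g_{j,l}$ is nonconstant by A2. So $H_\lambda\not\equiv0$, which proves (1).

*Step 3, LSE.* Row $l$ is now $\sum_iE_{i,l}\eta_{i,l}$, and the same separation of coefficients applies. Assign any $n_i+1$ rows to object $i$ and $n_a$ rows to each other object $a$. The coefficient is $\pm\prod_{a\ne i}\det G_a$ times the corresponding maximal minor of the matrix with rows $(\nabla s_{i,l},\lambda_{i,l})$.

If $H_\lambda\equiv0$, all these minors vanish at $z^*$. Then $(\lambda_{i,l})_{l\in T}$ lies in the column space of the Jacobian of $(g_{i,l})_{l\in T}$, which has rank $n_i$. A6 gives (2).

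In both cases some real $\lambda$ has $H_\lambda\not\equiv0$, and this gives the rank statement. □

## E Proofs of Theorems 4, 7 and 8

**Lemma 16 (Denominators are irreducible).** *In characteristic zero, a Laurent polynomial with at least three terms and affinely independent exponents is irreducible.*

*Proof.* Divide by a monomial so that the exponents are $0,\alpha_1,\dots,\alpha_b$, with $b\ge2$. Extend the $\alpha_j$ to a rational basis. For some integer $M\ge1$, the lattice generated by this basis divided by $M$ contains the original exponent lattice. In the Laurent ring of the larger lattice, the polynomial is

$$c_0+c_1x_1^M+\dots+c_bx_b^M.$$

The part without $x_b$ is nonconstant. It is squarefree, because a repeated factor would divide its derivative $Mc_1x_1^{M-1}$, whereas $c_0\ne0$. Eisenstein's criterion in $x_b$ gives irreducibility. A factorisation into non-units in the original ring would also be one in the larger ring. □

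*Proof of the theorems. Step 1, the local setting.* Lemmas 15 and 13 give, almost surely, a local mixing map $v$ on a ball $U$ around $y$, for each preimage $z^0$.

For Theorem 7 this needs one observation. Near a regular point of $F$, the map $f$ takes values in one convex region on which $\Phi$ is affine and injective. So $f=L\circ F$ there for an affine map $L$. Hence $\partial F$ has rank $K$ almost everywhere, and $f\circ v$ is locally an affine function of $(r,\hat f)$.

Shrink $U$ so that this affine representation holds, the learned slot maps and $r$ are Nash on $U$, and the true slot maps are Nash on a ball $N\supseteq v(U)$. Call a point of $U$ *admissible* if the assumptions hold at its image. Admissible points are dense, since $v$ is open. We suppress composition with $v$ from the notation.

*Step 2, the mixing map is algebraic.* Take the set $T$ at an admissible point. The learned logits are the learned scores, which lie in $\mathbb A$. By Theorem 10 and Lemma 15, the true score differences on $T$ lie in $\mathbb A$. In the LSE case, the true scores on $T$ do. These relations hold throughout $U$ by analyticity.

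By A4, or by A3 for LSE, $K$ of these functions have independent gradients at a point of $N$. They are algebraically independent, so every Nash function on $N$ is algebraic over them. Composition with the open map $v$ is injective on analytic functions. Therefore all true scores and contents lie in $\mathbb A$.

*Step 3, a common ring.* Modulo constants, the true and learned scores generate a finitely generated torsion-free group. Choose a basis $w_1,\dots,w_b$ and put $t_j=e^{w_j}$. By Lemma 14(2),

$$R=\mathbb A[t_1^{\pm1},\dots,t_b^{\pm1}]$$

is a Laurent polynomial ring. It contains all $Z_l$, $P_l$, $\hat Z_{l'}$ and $\hat P_{l'}$.

Nonconstant functions of disjoint blocks of variables are linearly independent modulo constants. By A2, $Z_l$ thus has $|I|\ge3$ affinely independent exponents, and it is irreducible by Lemma 16. The exponents of $\hat Z_{l'}$ are also affinely independent, once the slots with constant score on $U$ are collected into one term.

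Moreover, $Z_l$ does not divide $P_l$. The Newton polytope of $P_l$ lies in that of $Z_l$, so by SR5 a quotient would lie in $\mathbb A$. All contents at $l$ would then be equal, contradicting A2.

*Step 4, matching denominators.* For Theorems 4 and 7, Step 1 gives

$$\frac{P_l}{Z_l}=\rho+\sum_{l'}a_{l'}\frac{\hat P_{l'}}{\hat Z_{l'}},\qquad \rho\in\mathbb A,\quad a_{l'}\in\mathbb R.$$

In Theorem 4 the right side is just $\hat P_l/\hat Z_l$. Clearing denominators shows that the prime $Z_l$ divides one of the $\hat Z_{l'}$ that occur. By SR5, that polynomial has a Newton polytope of dimension at least two. It has at least three terms and is irreducible. So $\hat Z_{l'}$ is a unit times $Z_l$. For Theorem 8 we have $\hat Z_l=Z_l$ directly.

In every case the terms correspond bijectively. This partitions the learned slots into sets $C_l(i)$, $i\in I$, with

$$p_{i,l}=\sum_{m\in C_l(i)}\hat p_{m,l'}.\tag{3}$$

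Each $C_l(i)$ is either one slot with nonconstant score or the set of all slots with constant score. Write $\pi_l(i)$ for that slot in the first case, and $\pi_l(i)=*$ in the second. The map $\pi_l$ is injective.

In Theorem 4, $\hat P_l$ is the same unit times $P_l$. Hence

$$g_{i,l}=\sum_{m\in C_l(i)}\beta_{m,l}\,\hat g_{m,l},\tag{4}$$

with positive constant weights that sum to one. In Theorem 8, each object has a nonconstant score and the terms are equal. So $\pi_l(i)\ne*$ and (4) holds for every object.

*Step 5, cotangent spaces.* Fix an admissible point. Let $V_i$ be the row space of $\partial v_i$, with $V_0=0$. These spaces have dimensions $n_i$ and their sum is direct. Let $B_m$ be the space of covectors supported on learned slot $m$, with $B_*=0$. Taking ratios in (3) gives

$$d(s_{i,l}-s_{j,l})\in B_{\pi_l(i)}+B_{\pi_l(j)}.\tag{5}$$

Steps 6 and 7 show that each object's $V_i$ lies in a single block.

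*Step 6, one block in Theorems 4 and 8.* This is a version of the irreducibility argument of Brady et al. (2023). Call object $i$ *settled* if $\pi_l(i)\ne*$ for at least $n_i+1$ features of $T$. Choose $n_i+1$ such features. By (4), each of their covectors $dg_{i,l}$ lies in one block. By A3, they span $V_i$ and satisfy a linear relation, while every proper subset is independent. Projecting the relation onto a block shows that they all lie in the same block. So $V_i$ does too.

In Theorem 8 every object is settled. In Theorem 4, each feature gives $*$ to at most one object. Two unsettled objects $i,j$ would force $|T|\le n_i+n_j\le K$, so at most one object is unsettled.

Suppose $j$ is unsettled. Take another object $i$, with $V_i\subseteq B_m$. By A2 and (4), $m\in C_l(i)$ for every $l$. Thus $m\notin C_l(j)$, and by (4) and A3 the space $V_j$ has zero projection onto $B_m$. Choose $l$ with $\pi_l(j)=*$. Then $\pi_l(i)=m$, and (5) gives $ds_{j,l}\in B_m\cap V_j=0$. This contradicts A2.

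*Step 7, one block in Theorem 7.* Suppose $V_i$ has nonzero projections onto two blocks $m\ne m'$. Take two further layers $j\ne j'$. By A5, any $n_i+n_j$ of the covectors $d(s_{i,l}-s_{j,l})$, $l\in T'$, form a basis of $V_i+V_j$. So the projection onto $B_m$ vanishes on fewer than $2n$ of them.

The same bound holds with $m'$ in place of $m$, with $j'$ in place of $j$, or with both. Since $|T'|=8n$, all four projections are nonzero for some $l$. By (5),

$$m,m'\in\{\pi_l(i),\pi_l(j)\}\cap\{\pi_l(i),\pi_l(j')\}=\{\pi_l(i)\},$$

a contradiction.

*Step 8, one assignment for all features.* Write $V_i\subseteq B_{\pi(i)}$ for $i\in[k]$. For any other layer $j$, the covector $d(s_{i,l}-s_{j,l})$ has a nonzero component in $B_{\pi(i)}$. That component is either $ds_{i,l}$ or the whole covector, and both are nonzero by A2 and Step 5. Applying (5) to two choices of $j$ gives $\pi(i)=\pi_l(i)$ for every $l$.

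Hence $\pi$ is injective and does not depend on the admissible point. By density, $v_i$ depends only on $y_{\pi(i)}$ throughout $U$. Equations (3) and (4) give the stated masks and contents.

*Step 9, the remaining slots.* They form $C_l(0)$, so there are none without a background. In Theorems 4 and 8, the difference $\hat s_{\pi(i),l}-s_{i,l}$ is the same for all objects. Its differential lies in $B_{\pi(1)}\cap B_{\pi(2)}=0$. The unit in Step 4 is therefore constant, and $C_l(0)$ is the set of slots with constant score.

For LSE, constant scores mean constant contents. For softmax masks, (4) says that a positive combination of these contents is constant. They depend on disjoint variables, so each is constant. □

## F Proofs of the Corollaries and Propositions

*Proof of Corollary 5.* The formula follows from Theorem 4(1). Fix $i$, and consider the event that $\hat g_m(y_m)$ lies in the image of $g_i$ and $\hat g_m$ is not constant near $y_m$. It depends only on $y_m$. By Theorem 4 and disjointness of the images, it almost surely occurs exactly for $m=\pi(i)$. The indicators of these events are independent and sum to one, so each has variance zero. □

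*Proof of Corollary 6.* Let $e(\theta)$ be the infimum, over couplings, of the expectation of the displayed error truncated at one, for weights $\theta$. Every subsequence of the weights has a further subsequence converging to some $\theta^*$. Along it, the learned images, masks and contents converge pointwise. So the decoder at $\theta^*$ fits $f$ in setting (a).

Couple $y$ and $z$ so that this decoder's output equals $f(z)$. By Theorem 4, its error under this coupling is zero almost surely. Dominated convergence gives $e(\theta)\to0$ along the further subsequence, and hence along the whole sequence. □

*Proof of Proposition 11.* Almost everywhere, the Jacobian of $\phi_i$ is one of finitely many matrices $J$, each of rank $n_i$. A read-out with weights $a$ has gradient $J^\top a$, which ranges over all of $\mathbb R^{n_i}$. Fix $T$, $T'$ and one such matrix for each object.

Failure of A2, A3 or A5 is then a proper algebraic condition on the weights. So is failure of A4. To see this, give each latent coordinate its own feature in $T$, with that coordinate vector as the only nonzero score gradient. For each nonzero rational vector, membership in the column space in A6 is a proper algebraic condition, because $n_i<|T|$. A countable union of these sets is null.

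The same reasoning applies when $s=g$. A2, A3 and A6 involve one object at a time, so sharing weights does not affect them. With a background, A4 only requires each object's score gradients to span its own block. □

*Proof of Proposition 12.* A one-slot decoder outputs its content $\hat g(y)$. In case (1), $f$ is semialgebraic, so take $y=z$ and $\hat g=f$. The same choice is allowed in case (3). In case (2), $y=f(z)$ has a density on $\mathbb R^d$, so take $\hat g$ to be the identity. □
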